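\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{H\arabic{assumption}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newcommand{\X}{\mathsf{X}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Leb}{\mathrm{Leb}}

\title{On the irreducibility of nonsmooth state-space models\\
without a rank condition: necessary and sufficient conditions}
\author{Claude}
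\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Markov chains of the form
$\phi_{k+1}=F(\phi_k,\alpha(\phi_k,U_{k+1}))$. For locally Lipschitz $F$ on
manifolds, Gissler, Durmus and Auger proved that such a chain is a
$\varphi$-irreducible T-chain if a Clarke Jacobian has full rank at a globally
attracting state. We remove the rank condition and give necessary and
sufficient conditions for the chain to be irreducible, to be an irreducible
T-chain, and to be aperiodic. The chain is irreducible exactly when the set of
globally attracting states is hit with positive probability from everywhere and
any two of its points can be steered to a common state. In particular, forward
accessibility at one globally attracting state is sufficient, although it does
not imply the rank condition. The state space may be any finite-dimensional
Polish space, the noise may be infinite-dimensional, and $F$ need only be
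continuous and countably Lipschitz. The results fail for maps that are H\"older
continuous of every order less than one, and for infinite-dimensional state
spaces.
\end{abstract}

\section{Introduction}

Let $\{U_{k+1}\}_{k\ge0}$ be independent and identically distributed random
variables with values in a measurable space $\mathsf U$, and consider the
recursion
\begin{equation}\label{eq:model}
\phi_{k+1}=F(\phi_k,\alpha(\phi_k,U_{k+1})),
\end{equation}
where $F:\X\times\W\to\X$ and $\alpha:\X\times\mathsf U\to\W$ are measurable.
Nonlinear time series, sampling algorithms and evolution strategies can be
written in this way. Before a drift condition can be applied to such a chain,
one has to know that it is irreducible and aperiodic, and to find its small
sets. A classical method treats the second argument of $F$ as a control and
examines the resulting deterministic system.

For smooth $F$ on Euclidean spaces, this method was developed by Meyn and
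Caines \cite{MC}; see also \cite[Chapter 7]{MT}. If the control model is forward
accessible, that is, if its attainable sets have nonempty interior, then the
chain is a T-chain, and it is irreducible exactly when a globally attracting
state exists. The proof uses Sard's theorem to find a control sequence at which
the endpoint map has full rank. Sard's theorem fails at low regularity, and
later works take the rank condition as a hypothesis. Chotard and Auger \cite{CA}
treated \eqref{eq:model} with $F$ of class $C^1$, and described aperiodicity
through steadily attracting states. Gissler, Durmus and Auger \cite{GDA} allowed
$\X$ and $\W$ to be manifolds and $F$ to be locally Lipschitz, with a rank
condition on Clarke's generalized Jacobian. Gissler, Wolf, Auger and Hansen
\cite{GWAH} transferred that theorem to projections and homeomorphic images of
such chains, and applied it to CMA-ES.

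Other criteria rely on additional structure. Stable polynomial and
semi-polynomial models have been analyzed on an algebraic variety by Mokkadem
\cite{Mok} and by Boussama, Fuchs and Stelzer \cite{BFS}. For noise in a Banach
space, Shirikyan \cite{Shi} obtained mixing in total variation from approximate
and solid controllability, assuming smooth dependence on the noise. In all these
works, the noise is required to act with the full dimension of a manifold or a
variety which carries the chain.

Our aim is to replace the sufficient conditions of \cite{GDA} by conditions that
are also necessary, and in which neither a derivative nor the dimension of the
noise's action appears. The central fact is that, on the set of globally
attracting states, \emph{a single control sequence from $x$ to $z$ forces the
law of the chain started at $x$ to dominate a measure that depends only on $z$}.
This holds even if the sequences leading to $z$ form a null set, and even if the
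maps $F(\cdot,w)$ are far from injective. It implies that the forward
accessibility criterion of the smooth theory remains true for Lipschitz models.
It also allows us to weaken the assumptions of \cite{GDA} on $\X$, $\W$, $F$ and
$\alpha$. To our knowledge, the characterization in Theorem~\ref{th:main} is new
even for smooth $F$ on Euclidean spaces.

The proof borrows several ideas. Working with a family of controls of maximal
rank goes back to Krener \cite{Kre}; we measure rank by the Brouwer degree, in
the spirit of the stable values of dimension theory \cite{HW}. Degree theory and
Lipschitz estimates were combined by Durmus, Moulines and Saksman \cite{DMS} to
prove irreducibility of Hamiltonian Monte Carlo. Baire's theorem is a known way
to find open petite sets for Feller chains \cite[Section 6.2]{MT}, and our
two-step minorization adapts the construction of small sets by Jain and Jamison
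\cite{JJ}.

Section~\ref{sec:main} contains the assumptions and the main results.
Section~\ref{sec:appl} gives two applications, followed by examples that show
the limits of the results. The proofs occupy Section~\ref{sec:proofs}, and the
standard tools they use are stated in Appendix~\ref{app}.

\section{Main results}\label{sec:main}

\subsection{The model and assumptions}

The state space $\X$ is a metric space whose topology is Polish and whose
covering dimension $n$ is finite. Manifolds and arbitrary closed subsets of
Euclidean spaces are examples.

The noise space $\W$ is a metric space with a Polish topology and a
$\sigma$-finite Borel measure $\zeta$. We require that $\W$ be covered by open
sets, called \emph{charts}, of the following kind. A chart is identified, by a
bi-Lipschitz map, with an open subset of a separable Banach space $\mathbb B$,
which may depend on the chart. On the chart, $\zeta$ has the same null sets as a
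nonzero $\sigma$-finite measure $\lambda$ on $\mathbb B$ for which there is a
dense linear subspace $\mathbb H\subset\mathbb B$ such that
\begin{equation}\label{eq:quasi}
\lambda(N)=0\quad\Longrightarrow\quad\lambda(N+v)=0
\quad\text{for all }v\in\mathbb H .
\end{equation}
Riemannian manifolds with their volume, countable sets with the counting
measure, and the Wiener space are of this type. Countably many translates of any
ball by elements of $\mathbb H$ cover $\mathbb B$, so $\lambda$ and $\zeta$
charge all nonempty open sets. The space $(\W^k,\zeta^{\otimes k})$ is of the
same type, with products of charts as its charts.

We write $P$ for the Markov kernel of \eqref{eq:model} and $\mu_x$ for the law
of $\alpha(x,U_1)$.

\subsubsection{Assumptions}

\begin{assumption}\label{H1}
The map $x\mapsto\mu_x$ is weakly continuous. There is an open set
$\cO\subset\X\times\W$ such that, for every $x$, the measure $\mu_x$ is
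equivalent to the restriction of $\zeta$ to $\cO_x=\{w:(x,w)\in\cO\}$.
\end{assumption}

In \cite{CA,GDA}, $\mu_x$ has a density $p_x(w)$ that is lower semicontinuous
(l.s.c.) in $(x,w)$. This implies \ref{H1}: take $\cO=\{p>0\}$ and use Fatou's
lemma.

A map between metric spaces is \emph{countably Lipschitz} if its domain is a
countable union of sets on each of which it is Lipschitz.

\begin{assumption}\label{H2}
The restriction of $F$ to $\cO$ is continuous and countably Lipschitz.
\end{assumption}

This covers the locally Lipschitz maps between manifolds considered in
\cite{GDA}. It also covers continuous semialgebraic maps, such as the square
root of a positive semidefinite matrix. No continuity is required outside $\cO$.

We next recall the control model of \cite{MT,CA}. Put $\cO_x^1=\cO_x$ and
$S_x^1=F(x,\cdot)$, and define
\[
\cO_x^{k+1}=\{(w,w'):w\in\cO_x^k,\ w'\in\cO_{S_x^k(w)}\},\qquad
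S_x^{k+1}(w,w')=F(S_x^k(w),w').
\]
The states \emph{attainable} from $x$ form the sets
\[
A_+^k(x)=S_x^k(\cO_x^k),\qquad A_+(x)=\bigcup_{k\ge1}A_+^k(x).
\]
The \emph{globally attracting} states are the points of the closed set
\[
\M=\bigcap_{y\in\X}\overline{A_+(y)} .
\]
If $x^*\in\M$, then $\M=\overline{A_+(x^*)}$; see Lemma~\ref{l:basic}. A state
is \emph{steadily attracting} if, for every $y\in\X$, each of its neighborhoods
meets $A_+^k(y)$ for all large $k$. The following condition takes the place of
the rank condition.

\begin{assumption}\label{H3}
The set $\M$ is nonempty, and $A_+(x)\cap A_+(y)\ne\emptyset$ for all
$x,y\in\M$.
\end{assumption}

\subsection{Main results}

Our terminology is that of \cite{MT}. Set $K=\sum_{k\ge1}2^{-k}P^k$. The kernel
$P$ is \emph{$\varphi$-irreducible} if there is a nonzero measure $\varphi$ with
$\varphi\ll K(x,\cdot)$ for all $x$. A \emph{sampled kernel} is a convex
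combination $K_a=\sum_{k\ge0}a(k)P^k$. A set $C$ is \emph{petite} if
$K_a(x,\cdot)\ge\eta$ for all $x\in C$, for some $a$ and some nonzero measure
$\eta$. It is \emph{small} if one can take $K_a=P^k$ with $k\ge1$. The kernel
$P$ is a \emph{T-chain} if some $K_a$ dominates a kernel $T$ such that
$T(\cdot,A)$ is l.s.c.\ for all Borel $A$ and $T(\cdot,\X)>0$. An irreducible
kernel is \emph{aperiodic} if it has no $d$-cycle with $d\ge2$. Here a $d$-cycle
consists of disjoint Borel sets $D_i$, $i\in\mathbb Z/d\mathbb Z$, whose union
carries every irreducibility measure, with $P(\cdot,D_{i+1})=1$ on $D_i$.

\begin{theorem}\label{th:main}
Assume \ref{H1} and \ref{H2}.
\begin{enumerate}
\item $P$ is $\varphi$-irreducible if and only if \ref{H3} holds and
$K(y,\M)>0$ for all $y\in\X$.
\item $P$ is a $\varphi$-irreducible T-chain if and only if \ref{H3} holds and
\begin{equation}\label{eq:hit}
\liminf_{y\to x^*}P^k(y,\M)>0\qquad\text{for some }x^*\in\M\text{ and }k\ge1 .
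\end{equation}
In that case all compact sets are petite.
\item If $P$ is $\varphi$-irreducible, then it is aperiodic if and only if a
steadily attracting state exists. If $P$ is an aperiodic $\varphi$-irreducible
T-chain, all compact sets are small.
\end{enumerate}
\end{theorem}

Both hitting conditions hold automatically when $\M$ has nonempty interior, and
in particular for the chain restricted to $\M$. In general they cannot be
expressed in terms of attainable sets (Example~\ref{ex:hit}). Assumption
\ref{H3} has several equivalent forms, some of which look much weaker.

\begin{proposition}\label{p:equiv}
Assume \ref{H1}, \ref{H2} and $\M\neq\emptyset$. The following statements are
equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item \ref{H3} holds.
\item For some $x^*\in\M$, the set
$\{y\in\M:A_+(y)\cap A_+(x^*)\ne\emptyset\}$ is not meager in $\M$.
\item Every point of $\M$ has a neighborhood in $\M$ that is small.
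\item Some state is attainable from every point of $\M$.
\item Some $\sigma$-finite Borel measure gives positive mass to $A_+(y)$ for
every $y\in\M$.
\item $\M$ contains no Cantor set whose points have pairwise disjoint attainable
sets.
\end{enumerate}
\end{proposition}

The next statement is the form that is easiest to apply.

\begin{theorem}[Forward accessibility is sufficient]\label{th:access}
Assume \ref{H1} and \ref{H2}.
\begin{enumerate}
\item If $A_+(x^*)$ has nonempty interior for one globally attracting state
$x^*$, then $P$ is a $\varphi$-irreducible T-chain and compact sets are petite.
If $x^*$ is steadily attracting, then $P$ is also aperiodic and compact sets are
small.
\item If $A_+(x)$ has nonempty interior for every $x\in\X$, then $\X$ is a union
of open small sets and $P$ is a T-chain.
\end{enumerate}
\end{theorem}

Part (i) contains the main theorem of \cite{GDA}. There it is assumed that all
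elements of the Clarke Jacobian $\partial S_{x^*}^k(w)$ are onto, for some $k$
and some $w\in\overline{\cO_{x^*}^k}$. By upper semicontinuity
\cite[Proposition 2.6.2]{Cla}, this persists on a nonempty open subset of
$\cO_{x^*}^k$. By Rademacher's theorem, $S_{x^*}^k$ has a surjective derivative
at some point of that subset. Brouwer's fixed point theorem then shows that
$A_+^k(x^*)$ has nonempty interior. The converse is false even for $C^1$ models
(Section~\ref{sec:kaufman}).

Convergence follows in the usual way. Suppose that \ref{H1}--\ref{H3} and
\eqref{eq:hit} hold and that a steadily attracting state exists. Then a
geometric drift towards a compact set gives geometric ergodicity, and if $\X$ is
compact, $P$ is uniformly ergodic \cite[Theorems 15.0.1 and 16.0.2]{MT}.

\section{Applications}\label{sec:appl}

Throughout this section $\alpha(x,u)=u$ and $\cO=\X\times\W$.

\subsection{Degenerate diffusions with a Lipschitz drift}

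Consider $dY_t=\beta(Y_t)\,dt+\Sigma\,dB_t$ in $\R^n$, where $\beta$ is
Lipschitz, $B$ is a Brownian motion in $\R^p$, and $\Sigma$ is any constant
matrix. Let $\W$ be the space of continuous paths $[0,1]\to\R^p$ starting at
$0$, with the uniform norm and the Wiener measure. Property \eqref{eq:quasi} is
the Cameron--Martin theorem. Define $F(x,w)=y(1)$, where
$y(t)=x+\int_0^t\beta(y(s))\,ds+\Sigma w(t)$. By Gronwall's lemma, $F$ is
Lipschitz. Hence Theorems~\ref{th:main} and~\ref{th:access} apply to the chain
$\{Y_k\}_{k\ge0}$, although H\"ormander's brackets need not be defined. Here is
an illustration, in which a scalar noise may drive any number of coordinates.

\begin{proposition}
Let $a:\R^d\times\R^p\to\R^p$ and $b:\R^p\to\R^d$ be Lipschitz, and let $P$ be
the time-one kernel of
\[
dZ_t=b(V_t)\,dt,\qquad dV_t=a(Z_t,V_t)\,dt+dB_t .
\]
Then $P$ is $\varphi$-irreducible if and only if $0$ is interior to the convex
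hull of $b(\R^p)$. In that case $P$ is an aperiodic T-chain and compact sets are
small.
\end{proposition}

\begin{proof}
If $0$ is not interior to the convex hull, then $\ell\circ b\ge0$ for a nonzero
linear form $\ell$. So $\ell(Z)$ is nondecreasing along controlled paths, and
$\M$ is empty.

Otherwise $0$ is interior to the convex hull of finitely many points
$b(v_1),\dots,b(v_N)$. Every continuous path $V$ with the right initial value is
produced by a control. Fix states $(z,v)$ and $(z',v')$, and let
$T=k-N-1>0$. Let $V$ visit $v,v_1,\dots,v_N,v'$ in turn, moving linearly in unit
time between consecutive points and resting at $v_i$ for a time $T\theta_i$,
where $\theta$ is a probability vector. Then
$Z_k=z+c+T\sum_i\theta_ib(v_i)$, with $c$ independent of $k$ and $\theta$. For
all large $k$ we can choose $\theta$ so that $Z_k=z'$. Thus all states are
steadily attracting, $A_+(x)=\X$ for all $x$, and Theorem~\ref{th:access}
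applies.
\end{proof}

\subsection{An accessible model that never has full rank}\label{sec:kaufman}

Kaufman \cite{Kau} constructed a $C^1$ map $\kappa$ from $[0,1]^3$ onto a square
whose derivative has rank at most one everywhere. The image of the boundary of
the cube is compact, and it is null by the area formula. After a translation,
$\kappa((0,1)^3)$ therefore contains a disc of some radius $R$ about $0$. Let
$\X=\R^4$, let the noise be uniform on $\W=(0,1)^3\times(0,1)^3$, and set
\[
F(x,(w',w''))=a(x)+(\kappa(w'),\kappa(w'')),
\]
where $a:\R^4\to\R^4$ is any $C^1$ map with $|a|<R/2$ and with rank at most one
everywhere.

Each $A_+^k(x)$ contains the ball of radius $R/2$ about $0$. By
Theorem~\ref{th:access}, $P$ is an aperiodic $\varphi$-irreducible T-chain.
However, $S_x^k$ is $C^1$ with rank at most $3$ at every point, for all $x$ and
$k$. The rank conditions of \cite{CA,GDA} fail at every state.

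\subsection{Limits of the results}

We use repeatedly that $P$ cannot be irreducible if two of the measures
$K(x,\cdot)$ are mutually singular.

\begin{example}[H\"older continuity cannot replace \ref{H2}]\label{ex:holder}
Let $\tau$ be the Riesz product
$\prod_{j\ge1}(1+\frac12\cos(2\pi4^{j^2}t))$ on $\X=\R/\mathbb Z$, and let $P$
be the random walk with step law $\tau$. Comparing Fourier coefficients shows
that $\tau^{*k}$ is the Riesz product with $\frac12$ replaced by $2\cdot4^{-k}$.
A Riesz product whose coefficients are not square summable is singular
\cite[Chapter V, Section 7]{Zyg}. So $K(0,\cdot)$ is carried by a Lebesgue-null
set $N$. Since $\int K(x,N)\,dx=\Leb(N)=0$, the walk is not irreducible.

Let $J$ be a dyadic interval of length $2^{-m}$. All but at most $\sqrt m$
factors of the product are $2^{-m}$-periodic, and each factor lies in
$[\frac12,2]$. Hence every partial product gives $J$ a mass between
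$2^{-m-\sqrt m}$ and $2^{-m+\sqrt m}$. It follows that $\tau$ has no atoms and
satisfies the same bounds. The inverse $h:[0,1]\to[0,1]$ of its distribution
function is therefore H\"older continuous of every order less than one. The walk
has the form \eqref{eq:model} with $F(x,w)=x+h(w)$ and uniform noise on $(0,1)$.
Assumption \ref{H1} holds and $A_+^2(x)=\X$ for all $x$, but $P$ is not
irreducible.
\end{example}

\begin{example}[A density of full support cannot replace \ref{H1}]
The inverse $\tilde h:[0,2]\to[0,1]$ of $t\mapsto t+\tau([0,t])$ is
$1$-Lipschitz and sends $\Leb$ to $\Leb+\tau$. Let $N$ be a Lebesgue-null Borel
set carrying $\tau$. The uniform law on $\tilde h^{-1}(N)$ has a bounded density
and full support in $\W=(0,2)$. With this noise, the Lipschitz map
$F(x,w)=x+\tilde h(w)$ generates the reducible walk of Example~\ref{ex:holder},
and again $A_+^2(x)=\X$.
\end{example}

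\begin{example}[Finite dimension of $\X$ cannot be dropped]
On $\ell^2$, let $F(x,w)=w\cdot(1,x_1,x_2,\dots)$, with uniform noise on
$(-\frac12,\frac12)$. Take the compact invariant set $\X=\overline{A_+(0)}$ as
state space. Then $F$ is Lipschitz and $0$ is attainable from every state, so
$\M=\X$ and \ref{H3} holds. The chain started at $0$ always has finitely many
nonzero coordinates. The chain started at $(4^{-i})_{i\ge1}\in\X$ almost surely
never has a zero coordinate. So $P$ is not irreducible.
\end{example}

\begin{example}[The hitting conditions are needed]\label{ex:hit}
On $\X=\R$, let $F(x,w)=x\max(|w|-\theta(x),0)$, with standard Gaussian noise.
The choices $\theta=0$, $\theta(x)=|x|$ and $\theta=1$ all give
$A_+^k(x)=\{tx:t\ge0\}$ and $\M=\{0\}$. In the first case $K(y,\M)=0$ for
$y\ne0$, so $P$ is not irreducible. In the second case $P(y,\M)>0$ for all $y$,
but induction and dominated convergence give $P^k(y,\M)\to0$ as $y\to0$ with
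$y\neq0$. So $P$ is irreducible and is not a T-chain. In the third case
\eqref{eq:hit} holds, and $P$ is an irreducible T-chain.
\end{example}

\section{Proofs}\label{sec:proofs}

We attach to each state an integer, its topological rank, which is constant on
$\M$. We then deform a family of controls of maximal rank. A certain part of its
image cannot move, because the deformation parameter would otherwise raise the
rank by one. This part carries a measure that is dominated by the laws of the
chain from all the deformed initial states. Baire's theorem turns this
domination into small sets.

\subsection{Preliminary results}

Assumptions \ref{H1} and \ref{H2} are in force from now on.

\subsubsection{Attainable and attracting states}

Call $\Y\subset\X$ \emph{invariant} if $A_+(y)\subset\Y$ for all $y\in\Y$. The
facts in the next lemma are familiar in the settings of \cite{MT,CA,GDA}.

\begin{lemma}\label{l:basic}
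Let $k\ge1$.
\begin{enumerate}
\item The set $\{(x,w):w\in\cO_x^k\}$ is open, and $(x,w)\mapsto S_x^k(w)$ is
continuous and countably Lipschitz on it.
\item $P^k(x,\cdot)$ is the image under $S_x^k$ of a probability measure
equivalent to the restriction of $\zeta^{\otimes k}$ to $\cO_x^k$. In
particular, it is carried by a $\sigma$-compact subset of $A_+^k(x)$, and it
charges an open set exactly when that set meets $A_+^k(x)$.
\item The maps $x\mapsto P^k(x,\cdot)$ and $x\mapsto K(x,\cdot)$ are weakly
continuous.
\item The sets $\overline{A_+(y)}$ and $\M$ are invariant, and
$\M=\overline{A_+(x)}$ for every $x\in\M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) This follows by induction, since pairs and compositions of countably
Lipschitz maps are countably Lipschitz.

(ii) The law $\mu_x^k$ of the first $k$ controls satisfies
$\mu_x^{k+1}(dw,dw')=\mu_x^k(dw)\,\mu_{S_x^k(w)}(dw')$. The equivalence follows
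from \ref{H1}, Fubini's theorem and induction. The remaining claims hold because
$\mu_x^k$ is inner regular and $\zeta^{\otimes k}$ charges nonempty open sets.

(iii) If $x_j\to x$, then $\delta_{x_j}\otimes\mu_{x_j}$ converges weakly to
$\delta_x\otimes\mu_x$. The limit is carried by the open set $\cO$, on which $F$
is continuous. The continuous mapping theorem gives
$P(x_j,\cdot)\to P(x,\cdot)$. So $P$, and hence $P^k$ and $K$, preserve bounded
continuous functions.

(iv) Let $x_j\in A_+(y)$ converge to $x$, and let $w\in\cO_x^k$. For large $j$
we have $w\in\cO_{x_j}^k$, and the points $S_{x_j}^k(w)\in A_+(y)$ converge to
$S_x^k(w)$. Thus $\overline{A_+(y)}$ is invariant, and so is the intersection
$\M$. For $x\in\M$ this gives $\overline{A_+(x)}\subset\M$. The reverse
inclusion holds by definition.
\end{proof}

In particular, if an open set $G$ meets $\M$, then $K(\cdot,G)$ is l.s.c.\ and
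positive on $\X$, and it equals $K(\cdot,G\cap\M)$ on $\M$.

\subsubsection{Topological rank}

Let $I=[0,1]$. The notation $\deg$ and the conventions for $r=0$ are explained
in Appendix~\ref{app}.

\begin{definition}
An \emph{$r$-frame} at $x$ is a triple $(m,h,g)$ with the following properties.
The map $h:I^r\to\cO_x^m$ is continuous and takes its values in one chart of
$\W^m$, where $m\ge1$. The map $g:\X\to\R^r$ is continuous. The composition
$f=g\circ S_x^m\circ h$ does not vanish on $\partial I^r$, and
$\deg(f,0)\ne0$. The \emph{topological rank} $\rho(x)$ is the supremum of the
integers $r$ for which there is an $r$-frame at $x$.
\end{definition}

\begin{lemma}\label{l:rank}
We have $0\le\rho\le n$, and $\rho(z)\le\rho(x)$ whenever
$z\in\overline{A_+(x)}$. In particular, $\rho$ is constant on $\M$.
\end{lemma}

\begin{proof}
A $0$-frame always exists. Suppose that $(m,h,g)$ is an $r$-frame at $x$ with
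$r>n$. The compact set $S_x^m(h(I^r))$ has dimension less than $r$. By
\ref{A:dim}, $g$ is a uniform limit on this set of continuous maps that omit
$0$. This contradicts $\deg(f,0)\neq0$.

Now let $z\in\overline{A_+(x)}$ and let $(m,h,g)$ be an $r$-frame at $z$. By
Lemma~\ref{l:basic}(i), compactness of $I^r$ and stability of the degree, it is
an $r$-frame at all states near $z$. One of these has the form $S_x^k(w)$ with
$w\in\cO_x^k$. Then $(k+m,(w,h(\cdot)),g)$ is an $r$-frame at $x$.
\end{proof}

The next lemma is purely topological. It finds a point that a deformation can
leave only by creating an additional dimension.

\begin{lemma}\label{l:point}
Let $\sigma:I^r\to\X$ and $g:\X\to\R^r$ be continuous, and put
$f=g\circ\sigma$. Let $b\notin f(\partial I^r)$ be such that $\deg(f,b)\ne0$ and
$f^{-1}(b)$ is countable. Then there is $e\in\sigma(I^r)$, with $g(e)=b$, that
has the following property. If $\Gamma:I\times I^r\to\X$ is continuous and
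\[
\Gamma(0,\cdot)=\sigma,\qquad b\notin g(\Gamma(I\times\partial I^r)),\qquad
e\notin\Gamma(\{1\}\times I^r),
\]
then there is a continuous $\tilde g:\X\to\R^{r+1}$ such that
$\tilde g\circ\Gamma$ does not vanish on $\partial I^{r+1}$ and
$\deg(\tilde g\circ\Gamma,0)\ne0$.
\end{lemma}

\begin{proof}
\emph{Choice of $e$.} Put $Z=f^{-1}(b)$ and $L=\sigma(Z)$. The set $L$ is
compact and countable, and $Z=\sigma^{-1}(L)$. For a clopen subset $C$ of $L$,
put $d(C)=\deg(f,U,b)$, where $U\subset(0,1)^r$ is any open set with
\begin{equation}\label{eq:U}
U\cap Z=\overline U\cap Z=\sigma^{-1}(C).
\end{equation}
By excision and additivity, $d$ is well defined and finitely additive, and
$d(L)\ne0$. A countable compact metric space has finite partitions into clopen
sets of arbitrarily small diameter. So there are clopen sets
$L\supset C_1\supset C_2\supset\cdots$ with $d(C_j)\ne0$ and diameters tending
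to $0$. Let $e$ be their common point.

\emph{Construction of $\tilde g$.} Let $\Gamma$ be as in the statement. Some
$C=C_j$ is disjoint from the compact set $\Gamma(\{1\}\times I^r)$. Choose a
continuous $\chi:\X\to[-1,1]$ such that
\[
\chi=-1\ \text{on }C,\qquad
\chi=1\ \text{on }(L\setminus C)\cup\Gamma(\{1\}\times I^r).
\]
Put $\tilde g=(\chi,g-b)$ and $c=\chi\circ\sigma$.

\emph{Computation of the degree.} For $s\in[0,1]$ define
\[
\Psi_s(t,u)=\Bigl((1-s)\chi(\Gamma(t,u))+s(c(u)+2t),\ \
g(\Gamma((1-s)t,u))-b\Bigr).
\]
These maps do not vanish on $\partial I^{r+1}$. Indeed, for
$u\in\partial I^r$ the second component is nonzero. For $t=1$ the first
component is at least $1$. For $t=0$ the value is $(c(u),f(u)-b)$, and
$c=\pm1$ on $Z$. Hence $\Psi_0=\tilde g\circ\Gamma$ has the same degree at $0$
as
\[
\Psi_1(t,u)=(c(u)+2t,\ f(u)-b).
\]
The zero set of $\Psi_1$ is $\{\frac12\}\times\sigma^{-1}(C)$. So its degree can
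be computed on $(0,1)\times U$, with $U$ as in \eqref{eq:U}. Since $c=-1$ on
$\overline U\cap Z$, deforming $c$ linearly to the constant $-1$ does not change
the zero set in $I\times\overline U$. We arrive at the map
$(2t-1,f(u)-b)$. By the product formula, its degree is
$\deg(f,U,b)=d(C)\neq0$.
\end{proof}

\subsubsection{From one control sequence to absolute continuity}

The following proposition replaces the inverse and implicit function theorems
used in \cite{MC,CA,GDA}. It is essential that $m_z$, $e_z$ and $\nu_z$ do not
depend on the way in which $z$ is reached.

\begin{proposition}\label{p:key}
For every $z\in\X$ there are an integer $m_z\ge1$, a state $e_z$ and a
probability measure $\nu_z$ with the following property. Suppose that
$z=S_x^k(w)$ with $w\in\cO_x^k$, and that $\rho(x)=\rho(z)$. Then $w$ has an
open neighborhood $D\subset\cO_x^k$ such that
\begin{equation}\label{eq:key}
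e_z\in A_+^{m_z}(y)\quad\text{and}\quad\nu_z\ll P^{m_z}(y,\cdot)
\qquad\text{for all }y\in S_x^k(D).
\end{equation}
Consequently,
\begin{equation}\label{eq:transfer}
\nu_z\ll P^{k+m_z}(x,\cdot).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: construction.} Let $r=\rho(z)$ and let $(m,h,g)$ be an $r$-frame
at $z$. Let $\Omega\subset\mathbb B$ be a chart of $\W^m$ containing $h(I^r)$,
with $\lambda$ and $\mathbb H$ as in \eqref{eq:quasi}. Small uniform
perturbations of $h$ leave $(m,h,g)$ a frame. Take a fine triangulation of
$I^r$, move the values of $h$ at the vertices slightly into $\mathbb H$, and
interpolate affinely. In this way we may assume that $h$ is Lipschitz with
values in $\mathbb H$. Next approximate $g$ uniformly on the compact set
$S_z^m(h(I^r))$. By \ref{A:lip}, we may assume that $g$ is Lipschitz.

Put $\sigma=S_z^m\circ h$ and $f=g\circ\sigma$. Let $B\subset\R^r$ be a closed
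ball of positive radius about $0$ that is disjoint from $f(\partial I^r)$. Then
$\deg(f,b)=\deg(f,0)\ne0$ for $b\in B$. By compactness, there are a neighborhood
$V$ of $z$ and $\varepsilon>0$ such that, for $y\in V$ and $v\in\mathbb B$ with
$\|v\|<\varepsilon$,
\begin{equation}\label{eq:stable}
h(I^r)+v\subset\Omega\cap\cO_y^m,\qquad
g\bigl(S_y^m(h(u)+v)\bigr)\notin B\quad\text{for all }u\in\partial I^r .
\end{equation}

The map $f$ is countably Lipschitz. By \ref{A:area}, the set $B_0$ of points
$b\in B$ with countable fiber $f^{-1}(b)$ has full measure in $B$. For
$b\in B_0$, let $e(b)$ be the point given by Lemma~\ref{l:point}. Let
$E\subset\sigma(I^r)$ be the closure of $\{e(b):b\in B_0\}$. Then $E$ is compact
and $g(E)=B$. By \ref{A:dst}, the map $g:E\to B$ has a Borel right inverse. Let
$\nu_z$ be the image of the uniform law on $B$ under this inverse. For Borel
sets $A\subset\X$ we then have
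\begin{equation}\label{eq:nu}
\Leb(g(A\cap E))=0\quad\Longrightarrow\quad\nu_z(A)=0 .
\end{equation}
Set $m_z=m$ and choose any $e_z\in E$.

\emph{Step 2: the set $E$ does not move.} Let $x,k,w$ be as in the statement.
Let $D\subset\cO_x^k$ be an open ball about $w$, in a chart of $\W^k$, such that
$S_x^k(D)\subset V$. We claim that
\begin{equation}\label{eq:rigid}
E\subset S_y^m(h(I^r)+v)\qquad
\text{for all }y\in S_x^k(D)\text{ and }\|v\|<\varepsilon .
\end{equation}
Write $y=S_x^k(w')$ with $w'\in D$, and define on $I\times I^r$
\[
\tilde h(t,u)=\bigl(w+t(w'-w),\ h(u)+tv\bigr),\qquad
\Gamma=S_x^{k+m}\circ\tilde h .
\]
By \eqref{eq:stable}, $\tilde h$ takes its values in
$(D\times\Omega)\cap\cO_x^{k+m}$, and $g\circ\Gamma$ avoids $B$ on
$I\times\partial I^r$. Moreover $\Gamma(0,\cdot)=\sigma$, and
$\Gamma(\{1\}\times I^r)$ is the right-hand side of \eqref{eq:rigid}. Suppose
that this compact set omits $e(b)$ for some $b\in B_0$. Then
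Lemma~\ref{l:point} gives an $(r+1)$-frame $(k+m,\tilde h,\tilde g)$ at $x$,
which contradicts $\rho(x)=r$. So the set contains every $e(b)$, and hence $E$.
Taking $v=0$ in \eqref{eq:rigid} gives $e_z\in A_+^m(y)$.

\emph{Step 3: absolute continuity.} Let $y\in S_x^k(D)$, and let $A$ be a Borel
set with $P^m(y,A)=0$. By Lemma~\ref{l:basic}(ii), the Borel set
\[
N=\{w''\in\Omega\cap\cO_y^m:S_y^m(w'')\in A\}
\]
is $\lambda$-null. Since $h$ takes its values in $\mathbb H$, \eqref{eq:quasi}
gives $\lambda(N-h(u))=0$ for every $u\in I^r$. By Fubini's theorem, the set
$N_v=\{u\in I^r:h(u)+v\in N\}$ is Lebesgue-null for $\lambda$-almost every $v$.
Since $\lambda$ charges open sets, we can choose such a $v$ with
$\|v\|<\varepsilon$. By \eqref{eq:rigid},
\[
g(A\cap E)\subset f_v(N_v),\qquad\text{where }
f_v(u)=g\bigl(S_y^m(h(u)+v)\bigr).
\]
The map $f_v:I^r\to\R^r$ is countably Lipschitz, so $f_v(N_v)$ is null by
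\ref{A:area}. Now \eqref{eq:nu} gives $\nu_z(A)=0$, which proves \eqref{eq:key}.

Finally, if $\nu_z(A)>0$, then $P^m(S_x^k(w'),A)>0$ for all $w'\in D$. The first
$k$ controls fall in $D$ with positive probability, so $P^{k+m}(x,A)>0$.
\end{proof}

\begin{corollary}\label{c:cover}
Suppose that $\rho$ is constant on $\{x\}\cup A_+(x)$. Then $A_+(x)$ is a
countable union of analytic sets $Q_j$, for each of which there are $m_j\ge1$, a
state $e_j$ and a probability measure $\nu_j$ such that
\[
e_j\in A_+^{m_j}(y)\quad\text{and}\quad\nu_j\ll P^{m_j}(y,\cdot)
\qquad\text{for all }y\in Q_j .
\]
\end{corollary}

\begin{proof}
Apply Proposition~\ref{p:key} to each $k$ and each $w\in\cO_x^k$. Since $\W^k$
is second countable, countably many of the resulting sets $D$ cover $\cO_x^k$.
The $Q_j$ are their images under $S_x^k$, for all $k$.
\end{proof}

\subsection{Proofs of the main results}

\subsubsection{Small sets}

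The next lemma does not assume irreducibility.

\begin{lemma}\label{l:small}
Let $\Y\subset\X$ be nonempty, closed and invariant. Suppose that for every
$x\in\Y$ there are $m\ge1$, a probability measure $\nu$ and a set
$Q\subset\overline{A_+(x)}$, not meager in $\Y$, such that
$\nu\ll P^m(y,\cdot)$ for all $y\in Q$. Then every point of $\Y$ has a
neighborhood in $\Y$ that is small.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $x,m,\nu,Q$ be as in the hypothesis. We show that there are
$l\ge1$, $c>0$ and an open neighborhood $U$ of $x$ in $\Y$ such that
\begin{equation}\label{eq:unif}
P^l(y,A)\ge c\qquad\text{whenever }y\in U\text{ and }\nu(A)>\tfrac14 .
\end{equation}
For $i\ge1$ put
\[
Y_i=\{y\in\overline{A_+(x)}:P^m(y,C)\ge1/i
\text{ for all closed }C\text{ with }\nu(C)>\tfrac14\}.
\]
These sets are closed, because $P^m(\cdot,C)$ is upper semicontinuous. They
cover $Q$, by the $\varepsilon$--$\delta$ form of absolute continuity. Since $Q$
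is not meager in $\Y$, some $Y_i$ contains a nonempty set $G\cap\Y$ with $G$
open. Then $G$ meets $A_+(x)$, so $P^k(x,G)>0$ for some $k$. By lower
semicontinuity and invariance, $P^k(\cdot,G\cap\Y)\ge c'>0$ on a neighborhood
$U$ of $x$ in $\Y$. Inner regularity of $\nu$ gives \eqref{eq:unif} with $l=k+m$
and $c=c'/i$.

\emph{Step 2.} Fix $x\in\Y$, with data $m,\nu,Q$. The measure $\nu$ is carried
by $\Y$. Choose $x'$ in its support and apply Step 1 at $x'$, obtaining $\nu'$,
$l'$ and $U'$. The conditional measure $\nu(\cdot\mid U')$ also satisfies the
hypothesis at $x$, so we may assume that $\nu(U')=1$. Now let $l,c,U$ be given
by Step 1 at $x$ for this $\nu$.

Let $q(y,\cdot)$ be a jointly measurable density of the part of
$P^{l'}(y,\cdot)$ that is absolutely continuous with respect to $\nu'$. For
$y\in U'$, the set $\{q(y,\cdot)=0\}$ is $P^{l'}(y,\cdot)$-null once a
$\nu'$-null set is removed. By \eqref{eq:unif} at $x'$, it has $\nu'$-measure at
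most $\frac14$. Hence $(\nu\otimes\nu')(q\ge\delta)>\frac12$ for some
$\delta>0$, and the set
\[
J=\{s\in\X:\nu(\{q(\cdot,s)\ge\delta\})>\tfrac14\}
\]
has positive $\nu'$-measure. For $y\in U$ and Borel $A$, \eqref{eq:unif} gives
\[
P^{l+l'}(y,A)\ge\int_{A\cap J}\int q(y',s)\,P^l(y,dy')\,\nu'(ds)
\ge c\,\delta\,\nu'(A\cap J).
\]
So $U$ is small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:equiv}]
By Lemmas~\ref{l:basic}(iv) and~\ref{l:rank}, Corollary~\ref{c:cover} applies at
every $x^*\in\M$. Below, $Q_j$ and $e_j$ refer to this decomposition of
$A_+(x^*)$.

(a)$\Rightarrow$(b). The set in (b) is $\M$, which is not meager in itself by
Baire's theorem.

(b)$\Rightarrow$(c). If $A_+(y)$ meets $A_+(x^*)$, then it meets some $Q_j$, and
so it contains $e_j$. Hence, for some $j$ and $k$, the set
$Q=\{y\in\M:e_j\in A_+^k(y)\}$ is not meager in $\M$. Put $z=e_j$, which lies in
$\M$. As $\rho$ is constant on $\M$, \eqref{eq:transfer} gives
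$\nu_z\ll P^{k+m_z}(y,\cdot)$ for all $y\in Q$. Moreover
$Q\subset\M=\overline{A_+(x)}$ for every $x\in\M$. So Lemma~\ref{l:small}
applies with $\Y=\M$.

(c)$\Rightarrow$(d). There are an open set $G$ meeting $\M$, an integer $l\ge1$
and a nonzero measure $\varphi$ such that
\begin{equation}\label{eq:minor}
P^l(y,\cdot)\ge\varphi\qquad\text{for all }y\in G\cap\M .
\end{equation}
Since $K(\cdot,G\cap\M)>0$ on $\M$, it follows that
\begin{equation}\label{eq:irrM}
\varphi\ll K(y,\cdot)\qquad\text{for all }y\in\M .
\end{equation}
Fix $x^*\in\M$. Then $\varphi$ is carried by $A_+(x^*)$. Analytic sets are
universally measurable, so some $Q_j$ contains a Borel set of positive
$\varphi$-measure. By \eqref{eq:irrM}, $A_+(y)$ meets $Q_j$ for every $y\in\M$,
and therefore contains $e_j$.

(d) implies (a) directly, and it implies (e) with a Dirac mass.

(e)$\Rightarrow$(f). Attainable sets are analytic, and a $\sigma$-finite measure
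cannot charge uncountably many disjoint measurable sets.

(f)$\Rightarrow$(b). The set
$R=\{(x,y)\in\M^2:A_+(x)\cap A_+(y)\neq\emptyset\}$ is analytic, being a
countable union of projections of Borel sets. Suppose that (b) fails. Then all
sections of $R$ are meager. As $R$ contains the diagonal, $\M$ has no isolated
point. By the Kuratowski--Ulam theorem $R$ is meager, and Mycielski's theorem
provides a Cantor set that contradicts (f); see \ref{A:dst}.
\end{proof}

\subsubsection{Irreducibility and the T-chain property}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
Let $P$ be $\varphi$-irreducible. By Lemma~\ref{l:basic}(ii), for each $y$ the
measure $\varphi$ is carried by a Borel subset of $A_+(y)$. So any two
attainable sets meet, and the support of $\varphi$ lies in $\M$. Since $\X$ is
separable, $\varphi(\M)>0$. Thus \ref{H3} holds and $K(\cdot,\M)>0$.

Conversely, assume \ref{H3} and $K(\cdot,\M)>0$. By
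Proposition~\ref{p:equiv}(c), there is a nonzero measure $\varphi$ satisfying
\eqref{eq:irrM}. If $\varphi(A)>0$, then for every $y\in\X$,
\[
K^2(y,A)\ge\int_\M K(y,dx)\,K(x,A)>0 .
\]
Hence $K(y,A)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
Let $P$ be a $\varphi$-irreducible T-chain, with $T\le K_a$. Then \ref{H3} holds
by (i). For $x^*\in\M$, invariance gives $T(x^*,\M)=T(x^*,\X)>0$. So
$K_a(\cdot,\M)\ge c>0$ near $x^*$. The sequence $P^k(y,\M)$ is nondecreasing in
$k$, and therefore
\[
K_a(y,\M)\le P^k(y,\M)+\sum_{j>k}a(j).
\]
For large $k$ this gives \eqref{eq:hit}.

Conversely, assume \ref{H3} and \eqref{eq:hit}, and let $G,l,\varphi$ satisfy
\eqref{eq:minor}. Let $y_j\to x^*$. The measures $P^k(y_j,\cdot)$ converge
weakly, so they are tight. By \eqref{eq:hit}, there is a compact set
$L\subset\M$ with $\liminf_jP^k(y_j,L)>0$. On $L$, the function
$K(\cdot,G\cap\M)=K(\cdot,G)$ is l.s.c.\ and positive, and so it has a positive
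lower bound. Hence $\liminf_jP^kK(y_j,G\cap\M)>0$.

Since the sequence was arbitrary, $P^kK(\cdot,G\cap\M)\ge c>0$ on an open
neighborhood $U$ of $x^*$ in $\X$. Consequently,
\[
KP^kKP^l(y,A)\ge c\,K(y,U)\,\varphi(A)
\qquad\text{for all }y\in\X\text{ and Borel }A .
\]
The left-hand side is a sampled kernel, and $K(\cdot,U)$ is l.s.c.\ and positive
on $\X$. This inequality shows that $P$ is $\varphi$-irreducible, that it is a
T-chain, and that compact sets are petite.
\end{proof}

\subsubsection{Aperiodicity}

\begin{proof}[Proof of Theorem~\ref{th:main}(iii)]
Let $P$ be irreducible and let $x^*$ be steadily attracting. Then $x^*\in\M$. By
(i) and Proposition~\ref{p:equiv}(c), we can arrange that $x^*\in G$ in
\eqref{eq:minor}. For $y\in\M$ and all large $k$ we have $P^k(y,G\cap\M)>0$, and
so $\varphi\ll P^{k+l}(y,\cdot)$. Suppose that there is a $d$-cycle with
$d\ge2$. Both $\M$ and the union of the cycle carry an irreducibility measure,
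so they have a common point $y$. Then $P^k(y,\cdot)$ and $P^{k+1}(y,\cdot)$ are
mutually singular for every $k$, which is a contradiction.

Conversely, let $P$ be irreducible and aperiodic. By
\cite[Theorems 5.2.2 and 5.4.4]{MT}, there are a set $C$ with $K(\cdot,C)>0$ and
a nonzero measure $\eta$ such that, for all large $k$, $P^k(y,\cdot)\ge c_k\eta$
on $C$ with $c_k>0$. Let $x^*\in\M$, let $G$ be an open neighborhood of $x^*$,
and let $y\in\X$. Choose $i$ with $P^i(y,C)>0$. Since $K(\cdot,G)>0$, we can
choose $j$ with $\eta P^j(G)>0$. Then $P^{i+k+j}(y,G)>0$ for all large $k$. So
$x^*$ is steadily attracting.

The last assertion follows from (ii), because petite sets of an irreducible
aperiodic kernel are small \cite[Theorem 5.5.7]{MT}.
\end{proof}

\subsubsection{Forward accessibility}

\begin{proof}[Proof of Theorem~\ref{th:access}]
(i) Let $G\subset A_+(x^*)\subset\M$ be nonempty and open in $\X$. Every
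$A_+(y)$ meets $G$, so Proposition~\ref{p:equiv}(b) holds, and hence so does
\ref{H3}. We also have $P^k(x^*,G)>0$ for some $k$, and lower semicontinuity
gives \eqref{eq:hit}. The claims follow from Theorem~\ref{th:main}.

(ii) Given $x\in\X$, choose $x'\in A_+(x)$ with the least value of $\rho$. By
Lemma~\ref{l:rank}, $\rho$ is constant on $\{x'\}\cup A_+(x')$, so
Corollary~\ref{c:cover} applies at $x'$. Since $A_+(x')$ has nonempty interior,
one of the sets $Q_j\subset A_+(x)$ is not meager in $\X$. Thus
Lemma~\ref{l:small} applies with $\Y=\X$. Cover $\X$ by open sets $U_j$,
$j\ge1$, such that $P^{k_j}(y,\cdot)\ge\eta_j\ne0$ on $U_j$. The kernel
$T(y,A)=\sum_j2^{-j}\mathbf 1_{U_j}(y)\,\eta_j(A)$ is l.s.c.\ in $y$, satisfies
$T(\cdot,\X)>0$, and is dominated by $\sum_j2^{-j}P^{k_j}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BFS} F.~Boussama, F.~Fuchs and R.~Stelzer. Stationarity and geometric
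ergodicity of BEKK multivariate GARCH models. \emph{Stochastic Process. Appl.},
121:2331--2360, 2011.

\bibitem{CA} A.~Chotard and A.~Auger. Verifiable conditions for the
irreducibility and aperiodicity of Markov chains by analyzing underlying
deterministic models. \emph{Bernoulli}, 25:112--147, 2019.

\bibitem{Cla} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. SIAM,
1990.

\bibitem{Dei} K.~Deimling. \emph{Nonlinear Functional Analysis}. Springer, 1985.

\bibitem{DMS} A.~Durmus, \'E.~Moulines and E.~Saksman. Irreducibility and
geometric ergodicity of Hamiltonian Monte Carlo. \emph{Ann. Statist.},
48:3545--3564, 2020.

\bibitem{EG} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine
Properties of Functions}. Revised edition, CRC Press, 2015.

\bibitem{GDA} A.~Gissler, A.~Durmus and A.~Auger. On the irreducibility and
convergence of a class of nonsmooth nonlinear state-space models on manifolds
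and their applications to zeroth-order optimization. arXiv:2402.06447, 2024.

\bibitem{GWAH} A.~Gissler, S.-C. Wolf, A.~Auger and N.~Hansen. Irreducibility of
nonsmooth state-space models with an application to CMA-ES. arXiv:2409.20107,
2024.

\bibitem{HW} W.~Hurewicz and H.~Wallman. \emph{Dimension Theory}. Princeton
University Press, 1941.

\bibitem{JJ} N.~Jain and B.~Jamison. Contributions to Doeblin's theory of Markov
processes. \emph{Z. Wahrsch. Verw. Gebiete}, 8:19--40, 1967.

\bibitem{Kau} R.~Kaufman. A singular map of a cube onto a square.
\emph{J. Differential Geom.}, 14:593--594, 1979.

\bibitem{Kec} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer,
1995.

\bibitem{Kre} A.~J. Krener. A generalization of Chow's theorem and the bang-bang
theorem to nonlinear control problems. \emph{SIAM J. Control}, 12:43--52, 1974.

\bibitem{MC} S.~P. Meyn and P.~E. Caines. Asymptotic behavior of stochastic
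systems possessing Markovian realizations. \emph{SIAM J. Control Optim.},
29:535--561, 1991.

\bibitem{MT} S.~P. Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic
Stability}. Springer, 1993.

\bibitem{Mok} A.~Mokkadem. Propri\'et\'es de m\'elange des processus
autor\'egressifs polynomiaux. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.},
26:219--260, 1990.

\bibitem{Shi} A.~Shirikyan. Controllability implies mixing I. Convergence in the
total variation metric. \emph{Russian Math. Surveys}, 72:939--953, 2017.
arXiv:1803.01892.

\bibitem{Zyg} A.~Zygmund. \emph{Trigonometric Series}, volume I. Second edition,
Cambridge University Press, 1959.

\end{thebibliography}

\appendix
\section{Background on degree, dimension and measurability}\label{app}

For $r=0$, the sets $I^0$, $(0,1)^0$ and $\R^0$ are a single point with empty
boundary, and $\Leb$ is the unit mass. The degree is then $1$ on this point and
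$0$ on the empty set.

\begin{enumerate}[label=\textup{(A\arabic*)}]
\item \emph{Brouwer degree} \cite[Chapter 1]{Dei}. Let $U\subset\R^r$ be open
and bounded, let $f:\overline U\to\R^r$ be continuous, and let
$b\notin f(\partial U)$. The integer $\deg(f,U,b)$ is locally constant in
$(f,b)$, and it is invariant under homotopies that avoid $b$ on $\partial U$. It
vanishes if $b\notin f(U)$. It equals $\sum_i\deg(f,U_i,b)$ if the $U_i$ are
finitely many disjoint open subsets of $U$ that cover $f^{-1}(b)$. The degree of
a Cartesian product of maps is the product of their degrees. We write
$\deg(f,b)$ when $U=(0,1)^r$.

\item\label{A:dim} \emph{Unstable values} \cite[Theorem VI.1]{HW}. A continuous
map from a compact metric space of dimension less than $r$ into $\R^r$ is a
uniform limit of continuous maps that omit $0$.

\item\label{A:lip} \emph{Lipschitz approximation.} On a compact metric space,
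Lipschitz maps into $\R^r$ are uniformly dense among continuous maps, by the
Stone--Weierstrass theorem. A Lipschitz map from a subset of a metric space into
$\R^r$ has a Lipschitz extension to the whole space, by McShane's formula in
each coordinate.

\item\label{A:area} \emph{Null sets and fibers.} A countably Lipschitz map
$f:I^r\to\R^r$ sends null sets to null sets, and $f^{-1}(b)$ is countable for
almost every $b$. Indeed, each Lipschitz piece of $f$ extends to a Lipschitz map
on $I^r$. Such a map preserves null sets, and almost all of its fibers are
finite by the area formula \cite[Section 3.3]{EG}.

\item\label{A:dst} \emph{Descriptive set theory}
\cite[Sections 8, 12, 19 and 21]{Kec}. Analytic sets, that is, continuous images
of Borel subsets of Polish spaces, are universally measurable and have the Baire
property. A continuous surjection between compact metric spaces has a Borel
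right inverse. Let $\Y$ be a nonempty Polish space and let $R\subset\Y^2$. If
$R$ has the Baire property and all its sections are meager, then $R$ is meager
(Kuratowski--Ulam). If $R$ is meager and $\Y$ has no isolated point, then $\Y$
contains a Cantor set in which no pair of distinct points belongs to $R$
(Mycielski).
\end{enumerate}

\end{document}
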